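\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\paths}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of Average Fairness in Multi-Commodity Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fair a near-optimal flow can be in a nonatomic routing game with any number of commodities. The \emph{stretch} of a user is their latency divided by that of the fastest path of their commodity. Fix $\rho>1$ and a class of standard latency functions that has finite steepness and contains the constants. We show that every instance has one flow, of cost at most $\rho$ times the optimum, that simultaneously meets the best possible worst-case bounds on each commodity's mean of every nondecreasing function of stretch. The bounds are explicit and are tight on a network with three edges and two commodities.

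We apply this to a question of Su et al.\ on the cost of keeping \emph{average unfairness}, which is measured against the fastest \emph{used} path, at most $1+\beta$. For polynomials of degree at most $n$ with nonnegative coefficients, we determine the worst-case ratio to the optimum within an additive $2$. For fixed $\beta>0$, it is asymptotic to $(\sqrt{1+\beta}-\sqrt{\beta})^2\,n/\ln n$. For latencies $a+bx^n$, two convex programs achieve our upper bound, and it is NP-hard to improve this approximation guarantee by more than a factor $1+O(\log n/n)$.
\end{abstract}

\section{Introduction}
A route guidance system that minimizes total travel time may have to give some users slower routes than others with the same origin and destination. The constrained system optimum (CSO) problem \cite{jahn} limits this disparity by asking for the cheapest flow whose unfairness is at most $1+\beta$. The basic question about this model is what the constraint costs. We call the worst-case ratio of the CSO value to the optimal cost the \emph{price} of the constraint.

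The price depends on how unfairness is measured. \emph{Loaded unfairness} divides the largest latency experienced in a commodity by the smallest. Su et al.\ \cite{su} proposed \emph{average unfairness}, which has the mean latency in the numerator. They proved that the two measures have the same worst case on optimal flows, namely the steepness of the latency class. Yet in their experiments, on networks with hundreds of commodities, the average constraint was almost always cheaper. They left open the problem of bounding its price. As far as we know, the only bound for their multi-commodity model has been the one inherited from loaded unfairness.

In this work, we extend their theorem from optimal flows to flows within a factor $\rho$ of optimal, and there the two measures separate. We first compare each user with the fastest available path. With this benchmark, which is the usual one for approximate equilibria, we find the whole trade-off exactly. We then return to the benchmark of \cite{su}, the fastest used path. The upper bounds carry over unchanged. The lower bounds lose a factor that tends to $1$ as the degree of the latency functions grows.

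Our results concern classes of standard latency functions that have finite steepness and contain the constants.
\begin{enumerate}
\item We give the exact worst-case trade-off between cost and the mean of any nondecreasing function of stretch, where the bound must hold for each commodity separately (Theorem~\ref{thm:main}). It depends on the class through one number, the $\rho$-steepness. A single flow meets all these bounds, so the best guarantees on the mean, the maximum and all tail probabilities of stretch are compatible.
\item We obtain the exact price of bounding average stretch, which is an upper bound on the price of average unfairness (Theorem~\ref{thm:price}). For $\beta>0$, it is strictly below the price of loaded unfairness unless both equal $1$. If the price of anarchy exceeds $1$, a small tolerance $\beta$ lowers it by $\Theta(\sqrt\beta)$ under average unfairness, but only by $\Theta(\beta)$ under loaded unfairness.
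\item For polynomials of degree at most $n$ with nonnegative coefficients, the upper bound is tight for average unfairness within a factor $1+O(\log n/n)$ and within an additive $2$ (Theorem~\ref{thm:lower}). For large $n$, Pigou networks are far from extremal, although they determine both the price of anarchy and the price of loaded unfairness.
\item For latencies $a+bx^n$, and for all convex latencies when $\beta\le 1/8$, a flow meeting the upper bound is obtained from the system optimum by one further convex program (Theorem~\ref{thm:convex}). For latencies $a+bx^n$, we prove asymptotically matching hardness of approximation (Proposition~\ref{prop:hard}).
\end{enumerate}

\subsection{Related Work}
\textbf{Unfairness measures and the constrained system optimum.}
Roughgarden \cite{unfair} and Correa et al.\ \cite{fast} bounded the unfairness of optimal flows in terms of steepness, and Su et al.\ \cite{su} did so for average unfairness. Su et al.\ also showed that on parallel links, with $\beta>0$, the average constraint is strictly cheaper than the loaded one unless the latter is free. Our extremal network appears in \cite[Figure~4]{su}, where it serves to compare two other measures. Basu et al.\ \cite{basu} distinguished the fastest-path and fastest-used-path benchmarks for the worst-off user, and proved that finding the cheapest fair flow is NP-hard for both. Jalota et al.\ \cite{jalota} compute fair flows by interpolating between the equilibrium and optimum objectives. In the worst case, their method gains nothing from the average constraint (Remark~\ref{rem:itap}).

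\textbf{Approximate equilibria and the price of stability.}
Pigou networks determine the price of anarchy \cite{topology}. Christodoulou et al.\ \cite{cks} found the price of stability of approximate equilibria for polynomial latencies, and Basu et al.\ \cite{basu} extended their technique to other classes. In our terms, this is the price of bounding the maximum stretch. We recover their formula as a special case and use it for comparison. Cheng and Jiang \cite{cheng} show that, for polynomial latencies, an approximate equilibrium with tolerance $\beta$ can be cheaper than the Nash flow by a fraction of order $\sqrt\beta$. That rate concerns the most favorable instance, whereas ours concerns the worst-case price.

\textbf{Techniques.}
Our flow is a variant of the SCALE strategy from Stackelberg routing \cite{stackelberg,bhs}, which keeps a fixed fraction of the optimum and lets the remaining traffic route selfishly. A common fraction cannot adapt to the needs of different commodities. We let the fraction depend on each path's resulting stretch, and determine it by a fixed point. The edge-by-edge accounting follows \cite{capacitated}, and $\rho$-steepness is a one-sided version of the smoothness inequality of \cite{robust}. Our convex program discounts free-flow latencies, as does the potential function of \cite{cks}, but our discount is nonlinear and specific to each path.

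\section{Preliminaries}
\subsection{The Model}
An instance $(G,r,\ell)$ consists of a finite directed graph $G=(V,E)$, commodities $i=1,\dots,k$ with rates $r_i>0$, and latency functions $\ell_e$ that are nonnegative, continuous and nondecreasing on $[0,\infty)$. Commodity $i$ uses the nonempty set $\paths_i$ of simple paths from its source to its destination, and $\paths$ is the disjoint union of these sets. A flow $f\in\mathbb{R}_{\ge0}^{\paths}$ is \emph{feasible} if $\sum_{P\in\paths_i}f_P=r_i$ for all $i$. We write
\[
f_e=\sum_{P\ni e}f_P,\qquad \ell_P(f)=\sum_{e\in P}\ell_e(f_e),\qquad C_i(f)=\sum_{P\in\paths_i}f_P\ell_P(f).
\]
The cost is $C(f)=\sum_iC_i(f)=\sum_ef_e\ell_e(f_e)$. A latency function is \emph{standard} if $x\ell(x)$ is convex.

For an integer $n\ge1$, we use three classes $\cB_n\subseteq\cL_n\subseteq\cE_n$. The class $\cB_n$ consists of the Bureau of Public Roads (BPR) functions $a+bx^n$ with $a,b\ge0$. The class $\cL_n$ consists of the polynomials of degree at most $n$ with nonnegative coefficients. The class $\cE_n$ consists of the standard latency functions for which $\ell(x)/x^n$ is nonincreasing.

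\subsection{Nash and Optimal Flows}
Let $L_i(f)=\min_{P\in\paths_i}\ell_P(f)$. A path attaining this minimum is \emph{fastest}, and a path with $f_P>0$ is \emph{used}. A feasible flow is a \emph{Nash flow} if it uses only fastest paths, and is \emph{optimal} if it minimizes $C$. We denote the optimal cost by $C^\star$.

\subsection{Unfairness}
We set $0/0=1$ and $a/0=\infty$ for $a>0$.

\begin{definition}[Loaded and average unfairness \cite{jahn,su}]
Let $L_i^+(f)$ be the least latency of a used path of commodity $i$. Then
\[
U^L(f)=\max_i\max_{P\in\paths_i,\,f_P>0}\frac{\ell_P(f)}{L_i^+(f)},\qquad U^A(f)=\max_i\frac{C_i(f)}{r_iL_i^+(f)}.
\]
\end{definition}

\begin{definition}[Stretch]
The \emph{stretch} of $P\in\paths_i$ is $\sigma_P(f)=\ell_P(f)/L_i(f)$. A \emph{penalty} is a nondecreasing function $\phi:[1,\infty]\to[0,\infty]$ with $\phi(1)=0$. The \emph{average stretch} and the \emph{average penalty} of $f$ are
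\[
S^A(f)=\max_i\frac{C_i(f)}{r_iL_i(f)},\qquad S^\phi(f)=\max_i\frac1{r_i}\sum_{P\in\paths_i,\,f_P>0}f_P\,\phi(\sigma_P(f)).
\]
\end{definition}

The penalty $\phi(\sigma)=\sigma-1$ gives $S^\phi=S^A-1$. An indicator function gives the fraction of users whose stretch reaches a threshold.

\begin{remark}
We always have $U^A(f)\le S^A(f)$, with equality if every commodity uses a fastest path. This is the condition in \cite[Proposition~4]{su}. It holds, for instance, when some positive fraction of each commodity ignores the guidance and routes selfishly.
\end{remark}

\section{Unfairness Bounds and Comparisons}
\subsection{Unfairness Bounds for Near-Optimal Flows}
The trade-off is governed by the following extension of steepness.

\begin{definition}[$\rho$-steepness]
For a class $\cL$ and $\rho\ge1$, let
\begin{equation}\label{eq:gamma}
\gamma_\rho=\sup\left\{\frac{y\ell(y)-\rho\,x\ell(x)}{(y-x)\ell(y)}\ :\ \ell\in\cL,\ 0\le x<y,\ \ell(y)>0\right\},\qquad\theta_\rho=\frac{\gamma_\rho}{\rho}.
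\end{equation}
We call $\gamma=\gamma_1$ the \emph{steepness} of $\cL$.
\end{definition}

For differentiable standard functions, convexity gives $\gamma=\sup_{\ell,y}(y\ell(y))'/\ell(y)$, which is the steepness used in \cite{su}.

\begin{assumption}\label{as:1}
The functions in $\cL$ are standard, and $\gamma<\infty$.
\end{assumption}
\begin{assumption}\label{as:2}
Every nonnegative constant function belongs to $\cL$.
\end{assumption}

Taking $x=0$ shows that $\gamma_\rho\ge1$. As a supremum of nonincreasing affine functions of $\rho$, the finite function $\gamma_\rho$ is nonincreasing, convex and lower semicontinuous, hence continuous on $[1,\infty)$. So $\theta_\rho$ decreases continuously and strictly from $\gamma$ to $0$. The solution $\rho_0$ of $\theta_\rho=1$ is the Pigou bound of the class, that is, its price of anarchy \cite{topology}.

For $\rho>1$, write $B=\gamma_\rho$ and define the \emph{retention function}
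\begin{equation}\label{eq:p}
p(\sigma)=\begin{cases}\dfrac{B-\rho\sigma}{B-\sigma}&\text{if }1\le\sigma<B/\rho,\\[2mm]0&\text{otherwise.}\end{cases}
\end{equation}
This is a continuous nonincreasing function from $[1,\infty]$ to $[0,1)$. Substitution gives
\begin{equation}\label{eq:key}
p(\sigma)+B\,\frac{1-p(\sigma)}{\sigma}\le\rho,\qquad\text{with equality if }\sigma\le B/\rho.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $\rho>1$. For a penalty $\phi$, put
\[
\Gamma_\rho(\phi)=\sup_{1\le\sigma<\theta_\rho}\ \frac{\gamma_\rho-\rho\sigma}{\gamma_\rho-\sigma}\,\phi(\sigma),
\]
where an empty supremum is $0$.
\begin{enumerate}
\item Every instance with latencies in $\cL$ has a feasible flow $f$ such that $C(f)\le\rho C^\star$, every commodity uses a fastest path, and $S^\phi(f)\le\Gamma_\rho(\phi)$ for all penalties $\phi$.
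\item For every penalty $\phi$ and $0\le\delta<\Gamma_\rho(\phi)$, there is an instance on the network of Figure~\ref{fig:net}, with latencies in $\cL$, in which every feasible flow with $C(f)\le\rho C^\star$ has $S^\phi(f)>\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use three lemmas proved below. Apply Lemma~\ref{lem:fixed} to an optimal flow $g$. The resulting flow $f$ has $C(f)\le\rho C^\star$ by Lemma~\ref{lem:cost}. Since $p<1$, the flow $z$ of Lemma~\ref{lem:fixed} carries a positive amount of each commodity, so every commodity uses a fastest path. Fastest paths have penalty $0$. Any other path $P$ has $\ell_P(f)>0$ and $z_P=0$, and hence $f_P=p(\sigma_P(f))g_P$. If it is used, then $\sigma_P(f)<\theta_\rho$ and $f_P\phi(\sigma_P(f))\le g_P\Gamma_\rho(\phi)$. Summing over $\paths_i$ proves the first part.

For the second part, choose $1\le\sigma<\theta_\rho$ and $0<\alpha<p(\sigma)$ with $\alpha\phi(\sigma)>\delta$, and apply Lemma~\ref{lem:lb}.
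\end{proof}

The flow keeps a fraction $p(\sigma)$ of the optimal traffic on each path of stretch $\sigma$, and releases the rest to fastest paths. Since the stretches depend on the outcome, we need a fixed point.

\begin{lemma}\label{lem:fixed}
For every feasible flow $g$, there are numbers $w_P\in[0,1]$ and a flow $z$ with the following properties, where $\alpha_P=p(1/w_P)$.
\begin{enumerate}
\item The flow $f_P=\alpha_Pg_P+z_P$ is feasible.
\item $w_P\ell_P(f)=L_i(f)$ for all $i$ and $P\in\paths_i$.
\item The flow $z$ uses only paths that are fastest under $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the compact convex set of pairs $(w,\pi)$, where $w\in[0,1]^{\paths}$ and $\pi$ consists of a probability distribution on each $\paths_i$. Given $(w,\pi)$, put
\[
z_P=\pi_P\sum_{Q\in\paths_i}(1-\alpha_Q)g_Q\qquad(P\in\paths_i).
\]
The resulting flow $f$ is feasible and depends continuously on $(w,\pi)$.

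Map $(w,\pi)$ to the set of $(w',\pi')\in D$ such that $w'_P\ell_P(f)=L_i(f)$ and $\pi'_P(\ell_P(f)-L_i(f))=0$ for all $i$ and $P\in\paths_i$. This set is convex. It is nonempty because $0\le L_i(f)\le\ell_P(f)$ and fastest paths exist. The graph of the map is closed because the defining equations are continuous. By Kakutani's theorem there is a fixed point, and it has the stated properties.
\end{proof}

\begin{lemma}\label{lem:cost}
If the latencies lie in $\cL$, the flow of Lemma~\ref{lem:fixed} satisfies $C(f)\le\rho\,C(g)$.
\end{lemma}
\begin{proof}
We charge the travel time of the released users to the paths that they left. Define
\[
q_e=\sum_{P\ni e}\alpha_Pg_P,\qquad d_e=\sum_{P\ni e}(1-\alpha_P)w_Pg_P,
\]
so that $f_e=q_e+z_e$. The three properties in Lemma~\ref{lem:fixed} give
\begin{equation}\label{eq:charge}
\sum_e\ell_e(f_e)z_e=\sum_iL_i(f)\sum_{P\in\paths_i}(1-\alpha_P)g_P=\sum_P(1-\alpha_P)w_Pg_P\ell_P(f)=\sum_e\ell_e(f_e)d_e.
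\end{equation}
Put $X_e=f_e+B(d_e-z_e)$ and $Y_e=f_e+B(g_e-f_e)$. By \eqref{eq:charge}, $C(f)=\sum_e\ell_e(f_e)X_e$.

Inequality \eqref{eq:key} gives $q_e+Bd_e\le\rho g_e$, and $w_P\le1$ gives $d_e\le g_e-q_e$. Since $B\ge1$, we obtain
\begin{equation}\label{eq:two}
X_e=q_e+Bd_e-(B-1)z_e\le\rho g_e\qquad\text{and}\qquad X_e\le Y_e.
\end{equation}
If $f_e\le g_e$, the first bound and monotonicity give $\ell_e(f_e)X_e\le\rho g_e\ell_e(g_e)$. If $f_e>g_e$, the second bound and \eqref{eq:gamma} with $x=g_e$ and $y=f_e$ give
\[
\ell_e(f_e)X_e\le f_e\ell_e(f_e)-B(f_e-g_e)\ell_e(f_e)\le\rho g_e\ell_e(g_e).
\]
Summing over the edges completes the proof.
\end{proof}

For the lower bound, we use the network in Figure~\ref{fig:net}. Commodity 2 must take the \emph{shared edge} $(s_2,t)$. Commodity 1 can join it or take the \emph{bypass} $(s_1,t)$. We begin with an affine example.

\begin{figure}[h]
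\centering
\begin{tikzpicture}[->,thick,scale=0.85]
\node[circle,draw,inner sep=2pt] (A) at (0,1.6) {$s_1$};
\node[circle,draw,inner sep=2pt] (B) at (2,0) {$s_2$};
\node[circle,draw,inner sep=3pt] (T) at (4,1.6) {$t$};
\draw (A) -- node[above] {$c$} (T);
\draw (A) -- node[above right] {$0$} (B);
\draw (B) -- node[below right] {$\ell$} (T);
\draw (-1.3,1.6) node[left] {$r_1=m$} -- (A);
\draw (0.6,0) node[left] {$r_2=x$} -- (B);
\end{tikzpicture}
\caption{The extremal network.}
\label{fig:net}
\end{figure}

\begin{example}\label{ex}
For $\cL_1$ and $\rho=9/8$, we have $\gamma_\rho=3/2$ and $p(6/5)=1/2$. Let $\ell$ be the identity, $m=x=2$ and $c=18/5$. If a fraction $a$ of commodity 1 takes the bypass, the cost is $(4-2a)^2+36a/5$. This decreases on $[0,1]$ to $C^\star=56/5$, and equals $\rho C^\star$ at $a=1/2$. So every flow of cost at most $\rho C^\star$ gives at least half of commodity 1 a stretch of at least $6/5$.
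\end{example}

\begin{lemma}\label{lem:lb}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $\rho>1$, $1\le\sigma<\theta_\rho$ and $0<\alpha<p(\sigma)$. There is an instance on the network of Figure~\ref{fig:net}, with latencies in $\cL$, in which every feasible flow of cost at most $\rho C^\star$ gives stretch at least $\sigma$ to more than a fraction $\alpha$ of commodity 1.
\end{lemma}
\begin{proof}
The quantity $(\rho-\alpha)\sigma/(1-\alpha)$ is strictly increasing in $\alpha$, and by \eqref{eq:key} it equals $B$ at $\alpha=p(\sigma)$. Hence there are $\ell\in\cL$ and $0\le x<y$ with $\ell(y)>0$ and
\begin{equation}\label{eq:viol}
y\ell(y)>\rho\,x\ell(x)+\frac{(\rho-\alpha)\sigma}{1-\alpha}(y-x)\ell(y).
\end{equation}
The fraction exceeds $1$, so $x>0$. Set $m=(y-x)/(1-\alpha)$ and $c=\sigma\ell(y)$. The flow that sends $am$ along the bypass has cost
\[
K(a)=(x+m-am)\,\ell(x+m-am)+amc.
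\]
Thus $K(\alpha)=y\ell(y)+\alpha mc$ and $K(1)=x\ell(x)+mc$, and \eqref{eq:viol} says that $K(\alpha)>\rho K(1)$. Since $\ell$ is standard, $K$ is convex, and so
\begin{equation}\label{eq:K}
K(a)\ge K(\alpha)>\rho K(1)\qquad\text{for all }0\le a\le\alpha.
\end{equation}
As $C^\star\le K(1)$, a flow of cost at most $\rho C^\star$ has $a>\alpha$. The shared edge then has latency at most $\ell(y)$, so the bypass has stretch at least $\sigma$.
\end{proof}

\subsection{Comparisons}
We now specialize to the maximum and the mean. For $1<\rho<\rho_0$, let
\begin{equation}\label{eq:beta}
\beta_\rho=\Bigl(\sqrt{\rho(\gamma_\rho-1)}-\sqrt{(\rho-1)\gamma_\rho}\Bigr)^2.
\end{equation}

\begin{corollary}\label{cor:two}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $1<\rho<\rho_0$. Every instance with latencies in $\cL$ has a feasible flow $f$ with
\[
C(f)\le\rho C^\star,\qquad U^L(f)\le\theta_\rho,\qquad U^A(f)=S^A(f)\le1+\beta_\rho.
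\]
For this cost bound, neither the bound on $U^L$ nor the bound on $S^A$ can be lowered, even if the other is dropped.
\end{corollary}
\begin{proof}
The flow of Theorem~\ref{thm:main} uses only paths of stretch less than $\theta_\rho$. For the mean, put $v=B-\sigma$. Then
\[
p(\sigma)(\sigma-1)=\rho(B-1)+(\rho-1)B-\rho v-\frac{(\rho-1)B(B-1)}{v},\qquad\frac{(\rho-1)B}{\rho}<v\le B-1.
\]
The maximum is attained at the geometric mean of the endpoints and equals $\beta_\rho$. Theorem~\ref{thm:main} gives both claims about $S^A$.

For the lower bound on $U^L$, let $1<\sigma<\theta_\rho$. Since $\rho\sigma<B$, there are $\ell\in\cL$ and $x<y$ with $y\ell(y)>\rho\,(x\ell(x)+(y-x)\sigma\ell(y))$. Route $y$ units through the Pigou network whose two parallel edges have latency function $\ell$ and constant latency $\sigma\ell(y)$. A flow using one edge costs at least $y\ell(y)>\rho C^\star$. A flow using both has $U^L\ge\sigma$.
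\end{proof}

As $\rho\downarrow1$, both $\theta_\rho$ and $1+\beta_\rho$ tend to $\gamma$, in agreement with \cite[Theorem~1]{su}. For $1<\rho<\rho_0$ they differ, and they are related by a quadratic law.

\begin{proposition}
In the setting of Corollary~\ref{cor:two}, we have $1+\beta_\rho<\theta_\rho$ and
\[
\frac{(\theta_\rho-1)^2}{4\theta_\rho}\le\beta_\rho\le\frac{\rho}{\rho-1}\cdot\frac{(\theta_\rho-1)^2}{4\theta_\rho}.
\]
\end{proposition}
\begin{proof}
The first claim follows from $\beta_\rho\le p(1)(\theta_\rho-1)$. For the second, write
\[
\beta_\rho=\frac{(B-\rho)^2}{\bigl(\sqrt{\rho(B-1)}+\sqrt{(\rho-1)B}\bigr)^2}.
\]
Both radicands lie in $[(\rho-1)B,\rho B]$, and $(B-\rho)^2/(4\rho B)=(\theta_\rho-1)^2/(4\theta_\rho)$.
\end{proof}

\begin{remark}
The construction also extends the bicriteria bound of Roughgarden and Tardos \cite{rt}, for which neither assumption is needed. Let $0<\eta<1$, and let $g^+$ be optimal for the rates $(1+\eta)r$. Use \eqref{eq:p} with $\rho=1+\eta$ and $B=1+1/\eta$, and apply Lemma~\ref{lem:fixed} to $g=g^+/(1+\eta)$. Then \eqref{eq:two} reads $X_e\le\min\{g_e^+,(g_e^+-f_e)/\eta\}$. Hence $C(f)\le C(g^+)$, while $U^L(f)\le1/\eta$ and $U^A(f)\le1+(1+\eta)(\eta^{-1/2}-1)^2$.
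\end{remark}

\section{Constrained System Optimum (CSO)}
Let $\rho^A(\cL,\beta)$ be the infimum of the $\rho\ge1$ such that every instance with latencies in $\cL$ has a feasible flow with $C(f)\le\rho C^\star$ and $U^A(f)\le1+\beta$. This is the price of average unfairness. Define $\rho^L$ and $\rho^S$ in the same way from $U^L$ and $S^A$. Let
\[
h_\beta(\rho)=\Bigl(\sqrt{1+\beta}+\sqrt{\beta(1-1/\rho)}\Bigr)^2.
\]

\begin{theorem}\label{thm:price}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $\beta>0$. Then
\[
\rho^L(\cL,\beta)=\min\{\rho\ge1:\theta_\rho\le1+\beta\},\qquad\rho^S(\cL,\beta)=\min\{\rho\ge1:\theta_\rho\le h_\beta(\rho)\}.
\]
If $\beta<\gamma-1$, then $\rho^A\le\rho^S<\rho^L$. Otherwise all three prices equal $1$.
\end{theorem}
\begin{proof}
For $\rho\ge\rho_0$, a Nash flow meets all requirements, and both conditions on $\theta_\rho$ hold. Let $1<\rho<\rho_0$. By Corollary~\ref{cor:two}, the factor $\rho$ can be guaranteed for $U^L$ exactly when $\theta_\rho\le1+\beta$, and for $S^A$ exactly when $\beta_\rho\le\beta$.

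Write $\gamma_\rho=\cosh^2a$, $\rho=\cosh^2b$ and $\beta=\sinh^2v$, with $a>b>0$ and $v>0$. Then \eqref{eq:beta} reads $\beta_\rho=\sinh^2(a-b)$. So $\beta_\rho\le\beta$ is equivalent to $\gamma_\rho\le\cosh^2(b+v)=\rho\,h_\beta(\rho)$. The formulas follow because $\theta_\rho$ is continuous and decreasing, and $h_\beta$ is continuous and increasing.

If $\beta<\gamma-1$, then $\rho^L>1$ and $\theta_{\rho^L}=1+\beta<h_\beta(\rho^L)$, so $\rho^S<\rho^L$. Otherwise $\rho=1$ satisfies both conditions. Finally, $U^A\le S^A$ gives $\rho^A\le\rho^S$.
\end{proof}

For polynomial latencies, let
\[
R_n(\theta)=\left[\theta\left(1-\frac n{n+1}\Bigl(\frac\theta{n+1}\Bigr)^{1/n}\right)\right]^{-1}.
\]
The value $R_n(1+\beta)$ is the price of stability found in \cite{cks}.

\begin{corollary}\label{cor:poly}
The classes $\cB_n$, $\cL_n$ and $\cE_n$ share the same prices $\rho_n^L(\beta)$ and $\rho_n^S(\beta)$. For $0<\beta<n$, we have $\rho_n^L(\beta)=R_n(1+\beta)$ and $\rho_n^S(\beta)=R_n(\theta)$, where $\theta\in(1,n+1)$ solves $\theta=h_\beta(R_n(\theta))$. With $\nu=\sqrt{1+\beta}+\sqrt\beta$,
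\[
\rho_1^S(\beta)=\frac{(1+\nu)^4}{4\nu^2(1+2\nu)}\quad(0<\beta<1),\qquad\quad\rho_n^S(\beta)\sim\frac{n}{\nu^2\ln n}\quad(n\to\infty,\ \beta>0\text{ fixed}).
\]
\end{corollary}
\begin{proof}
Put $u=x/y$. Every $\ell\in\cE_n$ satisfies $x\ell(x)\ge u^{n+1}y\ell(y)$, with equality for the monomial of degree $n$. So for all three classes, $\gamma_\rho=\sup_{0\le u<1}(1-\rho u^{n+1})/(1-u)$ and $\gamma=n+1$. For $\rho>1$, the supremum is attained in the interior, where $\theta_\rho=(n+1)u^n$. Eliminating $u$ gives $\rho=R_n(\theta_\rho)$. Now apply Theorem~\ref{thm:price}.

For $n=1$, we have $1-1/R_1(\theta)=(1-\theta/2)^2$. The equation becomes $\sqrt\theta=\nu-\theta\sqrt\beta/2$, whose positive root is $\sqrt\theta=2\nu/(1+\nu)$.

As $n\to\infty$, the solution $\theta$ stays in $[1,\nu^2]$, where $R_n(\theta)\sim n/(\theta\ln n)$ uniformly. Hence $\rho_n^S\to\infty$, and therefore $\theta=h_\beta(\rho_n^S)\to\nu^2$.
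\end{proof}

\subsection{Lower Bounds for Average Unfairness}
Lemma~\ref{lem:lb} does not bound $\rho^A$ from below. In Example~\ref{ex}, the optimum puts each commodity on a single path, so it has $U^A=1$. We recover most of the bound by making it expensive for commodity 1 to leave the shared edge entirely.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\beta>0$.
\begin{enumerate}
\item For $\cL\in\{\cB_n,\cL_n,\cE_n\}$,
\[
\frac n{n+1}\,n^{-2/n}\rho_n^S(\beta)\le\rho^A(\cL,\beta)\le\rho_n^S(\beta).
\]
The two bounds differ by less than $2$. For fixed $\beta$ and $n\to\infty$, both are asymptotic to $(\sqrt{1+\beta}-\sqrt\beta)^2\,n/\ln n$.
\item $\rho^A(\cE_n,\beta)\ge\rho_n^S\bigl((n+1)^{1/n}\beta\bigr)$.
\item For every fixed class that satisfies Assumptions~\ref{as:1} and~\ref{as:2} and has $\rho_0>1$, we have $\rho_0-\rho^A=\Theta(\sqrt\beta)$ and $\rho_0-\rho^L=\Theta(\beta)$ as $\beta\downarrow0$.
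\end{enumerate}
\end{theorem}

All three parts use one construction. Let $\kappa\ge1$ and $1<\rho<\rho^S(\cL,\kappa\beta)$. Then $\beta_\rho>\kappa\beta$, so we can choose $\sigma$ and $\alpha$ in Lemma~\ref{lem:lb} with $\alpha(\sigma-1)>\kappa\beta$. Take $\ell,x,y,m,c$ and $K$ from the proof of that lemma, and modify the instance in two ways.

First, commodity 1 gets rate $m'=\min\{\kappa m,m+x\}$, and commodity 2 gets rate $x'=m+x-m'$. If $x'=0$, commodity 2 is deleted. Second, the bypass gets latency $c\,\psi(\xi/m)$ at load $\xi$, where $\psi\ge1$ is a latency function.

\begin{lemma}\label{lem:used}
Suppose that $\psi(\kappa)\ge\gamma$ or $\kappa\ge\gamma\rho/(\rho-1)$. In the modified instance, $C^\star\le\psi(1)K(1)$, and every feasible flow with $U^A\le1+\beta$ costs at least $K(\alpha)>\rho K(1)$.
\end{lemma}
\begin{proof}
If the bypass carries $am$, the shared edge still carries $x+m-am$. Taking $a=1$ gives the bound on $C^\star$. For the other claim, there are four cases.
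\begin{enumerate}
\item If $a\le\alpha$, the cost is at least $K(a)\ge K(\alpha)$ by \eqref{eq:K}.
\item If $\alpha m<am<m'$, commodity 1 uses both of its paths. Their latencies are at least $\sigma\ell(y)$ and at most $\ell(y)$. Hence $U^A\ge1+(\alpha/\kappa)(\sigma-1)>1+\beta$.
\item If $am=m'=m+x$, the cost is at least $(m+x)c=(y+\alpha m)c\ge K(\alpha)$.
\item Suppose that $am=m'=\kappa m<m+x$. By the definition of $\gamma$ and \eqref{eq:viol},
\[
\gamma(y-x)\ell(y)\ge y\ell(y)-x\ell(x)>(1-1/\rho)\,y\ell(y).
\]
Therefore $\kappa<1+x/m\le y/(y-x)<\gamma\rho/(\rho-1)$, and the hypothesis gives $\psi(\kappa)\ge\gamma$. Since $y-x'=(\kappa-\alpha)m$ and $\ell(y)\le c$,
\[
K(\alpha)\le x'\ell(x')+\gamma(y-x')\ell(y)+\alpha mc\le x'\ell(x')+\gamma\kappa mc\le x'\ell(x')+\kappa mc\,\psi(\kappa).
\]
The right-hand side is the cost of the flow.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
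We first note that, for $\kappa\ge1$,
\begin{equation}\label{eq:scale}
\rho^S(\cL,\beta)\le\kappa\,\rho^S(\cL,\kappa\beta).
\end{equation}
Indeed, $\rho=\rho^S(\cL,\kappa\beta)$ satisfies $\theta_{\kappa\rho}\le\theta_\rho/\kappa\le h_{\kappa\beta}(\rho)/\kappa\le h_\beta(\rho)\le h_\beta(\kappa\rho)$.

For the first part, it suffices to prove the lower bound for $\cB_n$. Apply Lemma~\ref{lem:used} with $\psi(\xi)=1+\xi^n/n$ and $\kappa=n^{2/n}$, so that $\psi(\kappa)=n+1$. Letting $\rho\uparrow\rho_n^S(\kappa\beta)$ gives $\rho^A\ge\frac n{n+1}\rho_n^S(\kappa\beta)$, which is trivially true if $\rho_n^S(\kappa\beta)=1$. Now use \eqref{eq:scale}.

To bound the difference, put $\tau=\frac n{n+1}(n+1)^{-1/n}$. The factor in the lower bound is at least $\tau^2$, and $\rho_n^S\le R_n(1)=1/(1-\tau)$. So the bounds differ by at most $(1-\tau^2)/(1-\tau)<2$. The asymptotic formula follows from Corollary~\ref{cor:poly}.

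For the second part, apply Lemma~\ref{lem:used} with $\psi(\xi)=\max\{1,\xi^n\}$ and $\kappa=(n+1)^{1/n}$. The bypass latency lies in $\cE_n$, and we have $\psi(1)=1$ and $\psi(\kappa)=n+1$.

For the third part, the convex function $\gamma_\rho$ is Lipschitz near $\rho_0$. As it is nonincreasing and $\gamma_{\rho_0}=\rho_0$,
\[
\theta_\rho-1=\frac{(\gamma_\rho-\gamma_{\rho_0})+(\rho_0-\rho)}{\rho}=\Theta(\rho_0-\rho)\qquad(\rho\uparrow\rho_0).
\]
Near $\rho_0$ we also have $h_\beta(\rho)-1=\Theta(\sqrt\beta)$. Theorem~\ref{thm:price} therefore gives $\rho_0-\rho^L=\Theta(\beta)$ and $\rho_0-\rho^S=\Theta(\sqrt\beta)$. Fix $\rho_1\in(1,\rho_0)$ and put $\kappa=\gamma\rho_1/(\rho_1-1)$. For small $\beta$ we have $\rho^S(\cL,\kappa\beta)>\rho_1$, and Lemma~\ref{lem:used} with $\psi=1$ applies to every $\rho$ between these two numbers. Hence $\rho^S(\cL,\kappa\beta)\le\rho^A(\cL,\beta)\le\rho^S(\cL,\beta)$.
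\end{proof}

\begin{remark}
A Pigou network cannot give a ratio above $1+1/\beta$, whatever the degree. Let it have rate $r$ and latencies $\ell$ and $c$, and suppose that its optimum violates the constraint. Move traffic off the constant edge until the load $x$ on the other edge first satisfies $(r-x)(c-\ell(x))=\beta r\ell(x)$. This flow has $U^A\le1+\beta$ and costs $(1+\beta)r\ell(x)$, while $\beta r\ell(x)\le(r-x)c\le C^\star$.
\end{remark}

\subsection{Computing the Flow}
For the latencies used in traffic assignment, a convex program can replace the fixed point. Let $1<\rho<\rho_0$ and $B=\gamma_\rho$, and let $g$ be an optimal flow. The variables are a number $\alpha_P\in[0,p(1)]$ for each path used by $g$, and a flow $z\ge0$ such that $f_P=\alpha_Pg_P+z_P$ is feasible. With $\ell_P(0)=\sum_{e\in P}\ell_e(0)$, the program is
\begin{equation}\label{eq:cp}
\min\ \sum_e\int_0^{f_e}\ell_e(s)\,ds\ -\ \frac1B\sum_{P:\,g_P>0}g_P\,\ell_P(0)\Bigl((B-1)\alpha_P+(\rho-1)\ln(1-\alpha_P)\Bigr).
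\end{equation}
The objective is convex and the constraints are linear. The program can be written in polynomial size, since $g$ needs at most $|E|$ paths per commodity and $z$ can be represented by edge flows. We analyze exact solutions and do not address numerical precision.

\begin{theorem}\label{thm:convex}
Let $\cL$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and let $1<\rho<\rho_0$. Suppose either that $\cL=\cB_n$, or that all functions in $\cL$ are convex and $\theta_\rho\le2$. Then the flow $f$ of every optimal solution of \eqref{eq:cp} has all the properties in the first part of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Put $w_P=(\rho-\alpha_P)/(B(1-\alpha_P))$. Then $w_P\in[\rho/B,1]$, and $\alpha_P=p(1/w_P)$ by \eqref{eq:key}. The derivative of the objective in $z_Q$ is $\ell_Q(f)$, and its derivative in $\alpha_P$ is $g_PM_P$, where
\[
M_P=\ell_P(f)-(1-w_P)\ell_P(0).
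\]
Since $p(1)<1$, the flow $z$ carries a positive amount of each commodity. By optimality, it uses only fastest paths. Exchanging traffic between $z$ and the retained flow on $P\in\paths_i$ shows that $M_P\le L_i(f)$ if $\alpha_P>0$, and that $L_i(f)\le M_P$ if $\alpha_P<p(1)$. The second inequality also holds if $\alpha_P=p(1)$, because then $w_P=1$.

If $\alpha_P>0$, then $w_P\ell_P(f)\le M_P\le L_i(f)$. So $\sigma_P(f)\le1/w_P$, and hence $\alpha_P\le p(\sigma_P(f))$. The bounds on $S^\phi$ follow as in the proof of Theorem~\ref{thm:main}.

For the cost, define $q_e,d_e,X_e,Y_e$ as in Lemma~\ref{lem:cost}, so that \eqref{eq:two} holds. Put $\tilde\ell_e=\ell_e-\ell_e(0)$. In place of \eqref{eq:charge}, the inequalities $L_i(f)\le M_P$ give
\[
\sum_e\ell_e(f_e)z_e\le\sum_P(1-\alpha_P)g_PM_P=\sum_e\Bigl(\ell_e(0)d_e+\tilde\ell_e(f_e)(g_e-q_e)\Bigr).
\]
Adding $B$ times the slack of this inequality to $C(f)$, we get
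\[
C(f)\le\sum_e\Bigl(\ell_e(0)X_e+\tilde\ell_e(f_e)Y_e\Bigr).
\]
If $f_e>g_e$, the term of $e$ is at most $\ell_e(f_e)Y_e\le\rho g_e\ell_e(g_e)$, as before. Otherwise $f_e=ug_e$ for some $u\in[0,1]$, and $Y_e=g_e(u+B(1-u))$. Since $X_e\le\rho g_e$, it remains to show that
\[
\tilde\ell_e(ug_e)\,(u+B(1-u))\le\rho\,\tilde\ell_e(g_e).
\]
For $\cB_n$, we have $\tilde\ell_e(ug_e)=u^n\tilde\ell_e(g_e)$ and $B\le n+1$, and the claim follows from $u^n(n+1-nu)\le1$. In the convex case, we have $\tilde\ell_e(ug_e)\le u\tilde\ell_e(g_e)$ and $B\le2\rho$, and it follows from $u^2+2\rho u(1-u)\le\rho(2u-u^2)\le\rho$.
\end{proof}

For $0<\beta<\gamma-1$, the choice $\rho=\rho^S(\cL,\beta)$ gives a flow with $U^A\le1+\beta$ and cost at most $\rho^SC^\star$. The condition $\theta_\rho\le2$ then holds whenever $\beta\le1/8$, since $\theta_\rho\le(\sqrt{1+\beta}+\sqrt\beta)^2$. For $\beta\ge\gamma-1$, the optimum itself satisfies the constraint: if a used path were more than $\gamma$ times as slow as another used path, shifting a little traffic to the latter would lower the cost.

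For BPR functions of large degree, the guarantee is nearly the best that an efficient algorithm can give, even relative to the CSO value.

\begin{proposition}\label{prop:hard}
Fix $n\ge1$, $\beta>0$ and $1\le\lambda<\frac n{n+1}n^{-4/n}\rho_n^S(\beta)$. It is NP-hard to approximate the CSO value under the constraint $U^A\le1+\beta$ within a factor $\lambda$, in general directed networks with latencies in $\cB_n$ and at most two commodities.
\end{proposition}
\begin{proof}
Choose a rational $\kappa\ge n^{2/n}$ with $\lambda<\frac n{n+1}\kappa^{-2}\rho_n^S(\beta)$, and put $\rho=\lambda\kappa(n+1)/n$. By \eqref{eq:scale}, $1<\rho<\rho_n^S(\kappa\beta)$. Take the instance of Lemma~\ref{lem:used} with $\ell(\xi)=\xi^n$ and $\psi(\xi)=1+\xi^n/n$. Its data can be chosen rational, because $\sigma,\alpha,x,y$ need only satisfy strict inequalities.

Given a directed graph $H$ and distinct vertices $u_1,v_1,u_2,v_2$, it is NP-complete to decide whether $H$ has vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ \cite{fhw}. Add $H$ and the edges $(s_1,u_1)$ and $(v_2,s_2)$ to the instance, all with latency $0$. Also add an edge $e^\star=(v_1,u_2)$ with constant latency $c\psi(1)-\ell(x)>0$. A simple path of commodity 1 contains $e^\star$ if and only if the disjoint paths exist.

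If they exist, send $m$ along the bypass and $m'-m$ through $e^\star$ and the shared edge. All of commodity 1 then has latency $c\psi(1)$. So $U^A=1$, and the cost is at most $\kappa\psi(1)K(1)=\rho K(1)/\lambda$. If they do not exist, every path other than the bypass has the latency of the shared edge. Lemma~\ref{lem:used} then shows that the CSO value exceeds $\rho K(1)$.
\end{proof}

\begin{remark}\label{rem:itap}
The interpolation method of \cite{jalota}, used in the experiments of \cite{su}, returns a Nash flow for the latencies $\ell_e(x)+ax\ell_e'(x)$ with some $a\in[0,1]$. Under the average constraint, its worst-case ratio on $\cB_n$ is at least $\rho_n^L(\beta)$, however $a$ is chosen.

To see this, let $1<\rho<\rho_n^L(\beta)$, and take the Pigou instance of Corollary~\ref{cor:two} with $\ell(x)=x^n$ and $1+\beta<\sigma<\theta_\rho$. Add a disjoint Pigou instance with unit rate and latencies $x^n$ and $\epsilon$. The added commodity has average unfairness at least $1+(1-\epsilon^{1/n})an$. For small $\epsilon$, the constraint therefore forces $1+an<\sigma$. The first commodity then avoids its constant edge, and the total cost exceeds $\rho C^\star$.
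\end{remark}

\subsection{Numerical Values}
Table~\ref{tab} evaluates Corollary~\ref{cor:poly} for affine and quartic latencies. For quartic latencies, an average tolerance of $1\%$ gives a better worst-case guarantee than a loaded tolerance of $10\%$.

\begin{table}[h]
\centering
\begin{tabular}{llccccc}
\toprule
Degree & Price & $\beta\to0$ & $\beta=0.01$ & $\beta=0.05$ & $\beta=0.10$ & $\beta=0.25$\\
\midrule
$n=1$ & $\rho^L$ & 1.33 & 1.32 & 1.29 & 1.25 & 1.16\\
 & $\rho^S$ & 1.33 & 1.25 & 1.17 & 1.13 & 1.06\\
\midrule
$n=4$ & $\rho^L$ & 2.15 & 2.14 & 2.08 & 2.01 & 1.84\\
 & $\rho^S$ & 2.15 & 1.94 & 1.73 & 1.60 & 1.41\\
\bottomrule
\end{tabular}
\caption{The prices of loaded unfairness and of average stretch over all multi-commodity networks. The price of average unfairness is at most $\rho^S$.}
\label{tab}
\end{table}

\section{Conclusion and Future Work}
For classes of standard latency functions that have finite steepness and contain the constants, $\rho$-steepness determines the worst-case trade-off between cost and every average penalty of stretch. One flow attains all of these bounds. This gives the exact price of average stretch, and the price of average unfairness within an additive $2$ for polynomial latencies.

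Two questions remain open. We have not determined $\rho^A$ exactly for a fixed degree, and the gap comes from flows in which some commodity avoids all of its fastest paths. We also do not know whether the guarantees of Theorem~\ref{thm:main} can be achieved efficiently outside the cases of Theorem~\ref{thm:convex}.

\end{document}
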